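# Minimum Covariance Determinant Clustering under Strong Trimming: a Sausage Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how minimum covariance determinant clustering arranges N clusters in a d-dimensional population whose density has a unique, nondegenerate global maximum. If the retained fraction of the sample tends to zero slowly enough, the rescaled estimator solves a finite sphere packing problem. We prove that the linear packing, the sausage, is the only solution for every N if d ≥ 30, and for all sufficiently large N in each smaller dimension. In these cases the cluster means are asymptotically collinear and equally spaced. For a fixed retained fraction and a normal mixture with common covariance matrix, we show that the population criterion substantially reduces the variance in a number of directions that is bounded uniformly in N and d.

**Key Words:** Cluster analysis, determinant criterion, minimum covariance determinant, trimming, finite sphere packings, sausage conjecture

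**AMS Subject Classification:** Primary 62H30; secondary 52C17, 62F35

## 1 Introduction

This paper connects two subjects: robust cluster analysis and the packing of finitely many balls.

The minimum covariance determinant clustering estimator (MCDC) of Gallegos [6], studied further by Gallegos and Ritter [7], retains k of n observations and divides them into N clusters. It chooses them so that the pooled within-groups covariance matrix has least determinant. Its special cases are Rousseeuw's MCD for N = 1 and the determinant criterion of Friedman and Rubin [5] for k = n. The estimator returns N clusters whether or not the population has any. What do these clusters look like when the population has just one peak?

For N = 1 and a unimodal elliptical population, the answer is a central ellipsoid [3]. For larger N, Marriott [11] compared the decrease of the determinant with $N^{-2}$ in order to choose the number of clusters. The corresponding question for the trace criterion belongs to quantization theory [9], where the cells become small in every direction. We have not found a description of the optimal geometry for the trimmed determinant criterion with N ≥ 3.

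We answer the question under strong trimming, that is, when k/n tends to zero slowly. The clusters then become non-overlapping translates of one ellipsoid. To first order their arrangement is arbitrary. The second-order term selects the arrangements that minimize
$$\det(\mathbf I_d+4(d+4)\mathbf C),$$
where $\mathbf C$ is the covariance matrix of N points at mutual distances at least 1. Our main result solves this problem for all but finitely many pairs (d, N): the points must be equally spaced on a line. Thus even a spherical normal population yields a stack of flattened ellipsoids with collinear centres.

Two packing problems are close to this one. The first, minimizing trace $\mathbf C$, was studied by Graham and Sloane [8]; see also [13]. It favours round arrangements. The second is to minimize the volume of the convex hull of the balls. Here Fejes Tóth [4] conjectured that the sausage is optimal for d ≥ 5. Betke and Henk [1] proved this for d ≥ 42, and the preprint [14] treats all d ≥ 5. For d = 2, 3, 4 the sausage loses that problem when N is large [10], whereas it wins ours. We use none of these results. Our starting point is Blichfeldt's inequality [2], which we apply on principal subspaces of the packing.

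Section 2 states the results on strong trimming. Section 3 develops two inequalities for packings, and Section 4 deduces the sausage theorem from them. Section 5 proves the reduction of the MCDC to the packing problem. Section 6 shows that a weaker loss of dimension occurs for normal mixtures at every fixed trimming level.

### 1.1 General notation

We write 1..N for $\{1,\dots,N\}$, $x_+$ for $\max(x,0)$, and $v_m$ for the volume of the unit ball of $\mathbb R^m$. Throughout Sections 2–5 we assume d, N ≥ 2 and put
$$D:=d+4,\qquad \tau:=4D .$$

A *packing* is a family $Z=(z_1,\dots,z_N)$ in $\mathbb R^d$ with $|z_i-z_j|\ge1$ for $i\neq j$. It is a *sausage* if its points are collinear with consecutive distances 1. Its covariance matrix, with divisor N, is $\mathbf C$. The eigenvalues of $\mathbf C$ are $\sigma_1^2\ge\dots\ge\sigma_d^2$, and
$$u_m:=\sum_{i>m}\sigma_i^2 .$$
All decimal bounds below are rounded in the safe direction.

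### 1.2 Preliminaries

(a) If $\mathbf A>0$ and $\mathbf B\ge0$, then $\det\mathbf B\le\det\mathbf A\,(\operatorname{trace}\mathbf A^{-1}\mathbf B/d)^d$. For $\mathbf B>0$, equality holds exactly when $\mathbf B$ is proportional to $\mathbf A$. This is the inequality behind the CC-step of [6].

(b) Let $t>0$ and $p=m/2+1$. The function $(t-|x|^2)_+$ on $\mathbb R^m$ has integral $v_mt^p/p$. The probability density proportional to it has covariance matrix $t\,\mathbf I_m/(m+4)$.

(c) Every packing satisfies Blichfeldt's inequality
$$\sum_j(1-2|x-z_j|^2)_+\le1,\qquad x\in\mathbb R^d. \tag{1}$$
Indeed, any l of its points satisfy $\binom l2\le\sum_{i<j}|z_i-z_j|^2\le l\sum_j|x-z_j|^2$. Apply this to the points that contribute to (1). The same estimate with l = N gives trace $\mathbf C\ge(N-1)/(2N)$.

(d) Let $\varphi$ be concave on $[0,\varepsilon]$ with $\varphi(0)=0$. Let numbers $x_i\in[0,\varepsilon]$ have sum $(l+\vartheta)\varepsilon$, where l is an integer and $0\le\vartheta<1$. Then
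$$\sum_i\varphi(x_i)\ge l\varphi(\varepsilon)+\varphi(\vartheta\varepsilon)\ge(l+\vartheta)\varphi(\varepsilon).$$
To see this, move two interior $x_i$ apart until one reaches an endpoint, and repeat.

## 2 The Problem

### 2.1 Background

Let $X_1,\dots,X_n$ be independent with distribution P and density f. A *configuration* consists of k observations divided into N clusters. We denote its cluster means by $c_1,\dots,c_N$; the mean of an empty cluster is arbitrary. Its pooled matrix of sums of squares and products, divided by k, is $\mathbf V$. An MCDC is a configuration with least $\det\mathbf V$.

We assume that f has a unique, well-separated global maximum with negative definite Hessian. The MCDC is affine equivariant, so we may state the assumption as follows.

(⋆) $f(x)=f(0)\,(1-|x|^2/2+o(|x|^2))$ as $x\to0$, and $\sup_{|x|\ge\delta}f(x)<f(0)$ for every $\delta>0$.

Put $\theta:=k/n$ and define $r>0$ by $\theta=Nv_df(0)r^d$. *Strong trimming* means that d, N and f are fixed and
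$$n\to\infty,\qquad \theta\to0,\qquad \sqrt n\,\theta^{1+2/d}\to\infty. \tag{2}$$

### 2.2 A packing problem

For a packing Z of N points in $\mathbb R^d$, let
$$\Phi(Z):=\det(\mathbf I_d+\tau\mathbf C),\qquad \Delta:=\min_Z\Phi(Z).$$
The minimum is attained because $\Phi\ge1+\tau\operatorname{trace}\mathbf C$. The value of a sausage is
$$\Phi_0=1+\tau(N^2-1)/12<\tau N^2/12 .$$

Let $\mathcal L$ be the set of all tuples $(2\mathbf S^{1/2}z_1,\dots,2\mathbf S^{1/2}z_N,\mathbf S)$, where Z is a minimizer with mean 0 and $\mathbf S=\Delta^{1/d}(\mathbf I_d+\tau\mathbf C)^{-1}$.

### 2.3 Theorem (Reduction to packings)

Assume (⋆) and (2). Every MCDC has the following properties.

(a) $\displaystyle\log\det\mathbf V=d\log\frac{r^2}{d+2}+\frac{d}{d+4}\,\Delta^{1/d}r^2+o_P(r^2).$

(b) The distance from $(c_1/r,\dots,c_N/r,(d+2)\mathbf V/r^2)$ to $\mathcal L$ tends to 0 in probability.

### 2.4 Theorem (Sausage theorem)

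For every d ≥ 2 there is an integer $N_d$ such that every packing of $N\ge N_d$ points in $\mathbb R^d$ satisfies
$$\det(\mathbf I_d+4(d+4)\mathbf C)\ \ge\ 1+\frac{d+4}{3}(N^2-1),$$
with equality only for sausages. If d ≥ 30, one may take $N_d=2$.

For a sausage with unit direction e we have $\mathbf I_d+\tau\mathbf C=\mathbf I_d+(\Phi_0-1)ee^t$. The two theorems therefore combine as follows.

### 2.5 Corollary

Assume (⋆), (2) and $N\ge N_d$, so that $\Delta=1+(d+4)(N^2-1)/3$. There are a random unit vector e and a numbering of the clusters such that
$$\frac{c_j}{r}=\Delta^{\frac{1-d}{2d}}(2j-N-1)\,e+o_P(1),\qquad
\frac{(d+2)\mathbf V}{r^2}=\Delta^{1/d}\Big(\mathbf I_d-\big(1-\tfrac1\Delta\big)ee^t\Big)+o_P(1).$$

### 2.6 Remarks

(a) For a standard normal population, the condition number of $\mathbf V$ in Corollary 2.5 tends to Δ, which is of order $dN^2$. This anisotropy comes entirely from the criterion.

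(b) The constant 4(d+4) matters. The covariance matrix of the union of the balls would suggest 4(d+2) instead. With that constant, a regular hexagon with its centre beats the planar sausage of seven points, since $(55/7)^2<65$.

(c) Theorem 2.4 leaves finitely many pairs (d, N) undecided, all with d ≤ 29. We know of no exception among them. The proof yields computable values of $N_d$, which we have not optimized.

## 3 Technical results

Let Z be a packing. We take its mean as the origin and the eigenvectors of $\mathbf C$ as coordinate axes. The first lemma settles packings that lie close to a line.

### 3.1 Lemma

Suppose that $u_1\le1/20$, or that d ≥ 30 and $u_1\le1/8$. Then $\Phi(Z)\ge\Phi_0$, with equality only for sausages.

**Proof.** Write $z_j=(x_j,y_j)\in\mathbb R\times\mathbb R^{d-1}$ with $x_1\le\dots\le x_N$. Then
$$x_{j+1}-x_j\ge(1-|y_{j+1}-y_j|^2)_+^{1/2}\ge1-2|y_j|^2-2|y_{j+1}|^2 .$$
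Let $w_j=j(N-j)/(2N)$ for $j\in0..N$, and let $\sigma_0^2=(N^2-1)/12$. We have $\sum w_j=\sigma_0^2$ and $w_{j-1}+w_j\le(N^2-1)/(4N)$. The covariance of $x_j$ with the index j equals $\sum_{j<N}w_j(x_{j+1}-x_j)$. The Cauchy–Schwarz inequality now gives
$$\sigma_1\sigma_0\ge\sigma_0^2-2\,\frac{N^2-1}{4N}\,Nu_1=\sigma_0^2(1-6u_1).$$
Hence
$$\Phi(Z)\ge(1+\tau\sigma_1^2)(1+\tau u_1)\ge\Phi_0\,(1-6u_1)^2(1+\tau u_1).$$
The function $(1-6u)^2(1+\tau u)$ is log-concave on $[0,1/6)$ and equals 1 at 0. It exceeds 1 at u = 1/20 if τ ≥ 24, and at u = 1/8 if τ ≥ 136. Thus $\Phi(Z)>\Phi_0$ unless $u_1=0$. In that case all gaps are at least 1, and equality forces them to equal 1. □

The second lemma bounds N in terms of the m largest eigenvalues. Put
$$A_m:=\frac{24\,(m+4)^{m-1}}{(m+2)^{m+2}} .$$

### 3.2 Lemma

Let $m\in1..d$, $p=m/2+1$, $u=u_m$ and $1<b\le p$. Suppose that $\omega:=1-2bu>0$. Then
$$N^2\le\frac{6\kappa^2}{(m+4)A_m}\;\omega^{-(m+2)}\prod_{i\le m}\big(1-2u+2(m+4)\sigma_i^2\big). \tag{3}$$
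Here, with $q=1-b/p$ and $y=(p-b)/(b(p-1))$,
$$\kappa=1+q^{p-1}\Big(b\sum_{l\ge1}\frac{(p-1)y^l}{p-1+l}-q\Big)\le1+\frac{q^{p+1}}{b-1}. \tag{4}$$

**Proof.** Write $z_j=(x_j,y_j)\in\mathbb R^m\times\mathbb R^{d-m}$ and $t_j=1-2|y_j|^2$. The $t_j$ have mean 1 − 2u. On the subspace $\mathbb R^m$, inequality (1) reads
$$\sum_j(t_j-2|x-x_j|^2)_+\le1. \tag{5}$$

We integrate (5) against a weight that compensates for small values of $t_j$. Define
$$\Psi(s):=\sup_{0<t\le1}t^{-p}\big(1-s-b(1-t)\big)_+,\qquad s\ge0 .$$
This function is convex. Let $Q(x)=\sum_{i\le m}\lambda_i(x^{(i)})^2$, where $x^{(i)}$ is the i-th coordinate and
$$\lambda_i=\frac{\omega}{m+2}\Big(\sigma_i^2+\frac{1-2u}{2(m+4)}\Big)^{-1}.$$
Put $\eta=\sum_i\lambda_i/(2(m+4))$. Since $\omega\le1-2u$, we have $\eta<1$.

Let $\mu=2^{-m/2}v_m/p$. If $t_j>0$, then 1.2(b), Jensen's inequality and the definition of Ψ give
$$\int\Psi(Q(x))(t_j-2|x-x_j|^2)_+\,dx\ \ge\ \mu t_j^p\,\Psi(Q(x_j)+\eta t_j)\ \ge\ \mu\big(1-Q(x_j)-\eta t_j-b(1-t_j)\big).$$
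If $t_j\le0$, the last expression is negative because $b>1>\eta$. It is therefore a lower bound for the integral in this case too. Its mean over j is $\mu(\omega-m\omega/(m+2))=\mu\omega/p$. So (5) yields
$$\frac{N\mu\omega}{p}\le\int\Psi(Q(x))\,dx=\frac{\kappa v_m}{p}\prod_{i\le m}\lambda_i^{-1/2},\qquad
\kappa:=p(p-1)\int_0^\infty\Psi(s)s^{p-2}\,ds .$$
Squaring and inserting μ and the $\lambda_i$ gives (3).

It remains to evaluate κ. Maximization over t shows that $\Psi(s)=(1-s)_+$ for $s\ge q$, and that
$$\Psi(s)=(p-1)^{p-1}(b/p)^p(b-1+s)^{1-p}\qquad\text{for }s\le q .$$
The substitution $\xi=s/(b-1+s)$ gives
$$\int_0^q\Psi(s)s^{p-2}ds=\frac bp\,q^{p-1}\sum_{l\ge0}\frac{y^l}{p-1+l}.$$
Together with $p(p-1)\int_q^1(1-s)s^{p-2}ds=1-pq^{p-1}+(p-1)q^p$, this proves the equality in (4). The series in (4) is at most $\frac{p-1}{p}\frac{y}{1-y}=\frac{p-1}{p}\frac{q}{b-1}$, which proves the inequality. □

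### 3.3 Definition

For m = d we use b = p, so that κ = 1. For m < d we use $b=\beta_m/2$, where
$$\beta_1=9/4,\qquad \beta_m=3\quad(m\ge2).$$
For m = 1, 2, 3, 4, the series in (4) gives κ < 1.10216, 1.01865, 1.04976, 1.07945 respectively. For m ≥ 5 we use the upper bound in (4), which also shows that $\kappa^2\le(1+2e^{-3/2})^2<2.1$. Since $(1+2/(m+2))^{m+2}$ increases with m,
$$A_m>139.3/(m+4)^3\qquad(m\ge5). \tag{6}$$
Hence the following numbers $\alpha_m$ are lower bounds for $A_m/\kappa^2$.

| m | 1 | 2 | 3 | 4 | 5 | 6 | 7 | ≥ 8 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 0.7317 | 0.5420 | 0.3414 | 0.2260 | 0.141 | 0.100 | 0.074 | $66/(m+4)^3$ |

For $m\in1..d$ let
$$\rho_m(x):=\frac{1+\tau x}{1+2(m+4)x}.$$
Its logarithm is increasing and concave on $[0,\infty)$. For m < d and $u=u_m<1/\beta_m$, put
$$G_m:=\alpha_m(1-\beta_mu)^{m+2}\,\frac{\prod_{i=2}^d(1+\tau\sigma_i^2)}{\prod_{i=2}^m(1-2u+2(m+4)\sigma_i^2)} .$$
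For d ≥ 3, put $G_d:=A_d\prod_{i=2}^d\rho_d(\sigma_i^2)$. In both cases let
$$H_m:=G_m\,\frac{\sigma_1^2+1/\tau}{\sigma_1^2+(1-2u_m)/(2m+8)} .$$
For m = d = 2 we put instead
$$G_2:=\frac34\,\frac{1+24\sigma_2^2}{1+16\sigma_2^2},\qquad H_2:=G_2\,\frac{\sigma_1^2+1/24}{\sigma_1^2+1/16}.$$

### 3.4 Corollary

If $H_m\ge1$ for some m, then $\Phi(Z)>\Phi_0$.

**Proof.** It suffices to show that $\Phi(Z)\ge H_m\,\tau N^2/12$. Except for m = d = 2, this is a rearrangement of (3).

For m = d = 2, consider the union of the discs of radius 1/2 about the $z_j$. It has area Nπ/4 and covariance matrix $\mathbf C+\mathbf I_2/16$. An area-preserving linear map makes this matrix scalar, and a disc has the least second moment among sets of given area. Hence $N^2\le\det(\mathbf I_2+16\mathbf C)$, which is the required inequality. □

## 4 Proof of the sausage theorem

We must choose m to suit the eigenvalues. Given a threshold ε > 0, let m be the number of indices with $\sigma_i^2\ge\varepsilon$, and put
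$$u=u_m,\qquad h=m+u/\varepsilon=\sum_i\min(1,\sigma_i^2/\varepsilon).$$
The number h is an effective dimension of the packing. We use $G_d$ when h is large and $G_m$ otherwise.

For d = 2, 3, 4, the threshold ε and a cut-off ν for h are given in Table 1 below. For d ≥ 5 we take
$$\varepsilon=\frac5{8D},\qquad \nu=6.8\log\frac D{4.47}.$$

We record four facts about this choice. First,
$$\nu\varepsilon<0.35,\qquad(\nu-2)\varepsilon<0.261,\qquad 2.375\,\nu+6.625<2D. \tag{7}$$
The first two bounds follow from $\log(D/a)/D\le1/(ea)$. The third holds at D = 9, and hence for larger D by differentiation. It implies ν < d.

Second, $\rho_d(\varepsilon)=14/9$ and $6.8\log(14/9)>3$. By (6),
$$A_d\,(14/9)^{\nu-1}>1.002. \tag{8}$$

Third, $\log(1+\tau\varepsilon)/\varepsilon>2D$. By 1.2(d),
$$\prod_{i>m}(1+\tau\sigma_i^2)\ge e^{2Du}. \tag{9}$$

Fourth,
$$-\log(1-3u)\le\frac{3u}{1-1.9u}\qquad(0\le u\le0.261). \tag{10}$$
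Indeed, the right side minus the left side vanishes at 0, first increases and then decreases, and is positive at 0.261.

### 4.1 Proposition

If $\sigma_1^2\ge1$ and $u_1\ge1/20$, then one of the numbers $G_1,\dots,G_d$ is defined and at least 1.001.

**Proof.** *The case h ≥ ν.* For d = 2 we have $\sigma_2^2\ge0.14$, so $G_2\ge\frac34\cdot\frac{4.36}{3.24}>1.009$. For d ≥ 3, apply 1.2(d) to $\log\rho_d$ and the numbers $\min(\sigma_i^2,\varepsilon)$, i ≥ 2. For d = 3 and d = 4 this gives, respectively,
$$G_3\ge0.37632\cdot\frac{5.48}{3.24}\cdot\frac{3.688}{2.344}>1.001,\qquad
G_4\ge0.26337\Big(\frac{4.2}{2.6}\Big)^2\frac{2.76}{1.88}>1.008 .$$
For d ≥ 5 it gives $G_d>1.002$, by (8).

*The case h < ν.* Now $1\le m<d$ and $u<(\nu-m)\varepsilon$, so $\beta_mu<1$.

If m ≥ 2, then $2u+(m+4)/(2D)<1$. For d ≤ 4 this holds because u < 1/4. For d ≥ 5 the left side is at most $2\nu\varepsilon+0.8\varepsilon$. Consequently $G_m$ increases with each of $\sigma_2^2,\dots,\sigma_m^2$. Write $u=(l+\vartheta)\varepsilon$ as in 1.2(d). Then
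$$G_m\ge g_m(u):=\alpha_m(1-\beta_mu)^{m+2}\,\frac{(1+\tau\varepsilon)^{m-1+l}(1+\tau\vartheta\varepsilon)}{(1-2u+2(m+4)\varepsilon)^{m-1}} .$$

Let first d ≤ 4. Between consecutive multiples of ε the function $\log g_m$ is concave, because
$$\frac{(m+2)\beta_m^2}{(1-\beta_mu)^2}>\frac{4(m-1)}{(1-2u+2(m+4)\varepsilon)^2}.$$
It therefore suffices to evaluate $g_m$ at these multiples and at the ends of the range of u. For m = 1 the range begins at 1/20. Table 1 lists all the required values.

| d | ε | ν | m | values of u | lower bounds for $g_m(u)$ |
|---|---|---|---|---|---|
| 2 | 0.14 | 2 | 1 | 0.05, 0.14 | 1.12, 1.02 |
| 3 | 0.16 | 2.6 | 1 | 0.05, 0.16, 0.256 | 1.22, 1.05, 1.12 |
| 3 | 0.16 | 2.6 | 2 | 0, 0.096 | 1.01, 1.03 |
| 4 | 0.1 | 3.55 | 1 | 0.05, 0.1, 0.2, 0.255 | 1.32, 1.43, 2.14, 2.75 |
| 4 | 0.1 | 3.55 | 2 | 0, 0.1, 0.155 | 1.03, 1.14, 1.14 |
| 4 | 0.1 | 3.55 | 3 | 0, 0.055 | 1.04, 1.28 |

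Table 1. The dimensions 2, 3 and 4.

Let now d ≥ 5. If m = 1, then (9) gives $G_1\ge0.7317\,e^{18u}(1-9u/4)^3$. This function is log-concave and exceeds 1.25 at both u = 0.05 and u = 0.35.

If m ≥ 2, put $\chi=1-1.9u$ and $c=1+2(m+4)\varepsilon$. The estimate used for (9), together with (10), gives
$$\log\frac{g_m(u)}{g_m(0)}\ge\frac u\chi\Big(2D\chi+(m-1)\frac{2\chi}{c}-3(m+2)\Big). \tag{11}$$
We have $2D\chi\ge2D-2.375(\nu-m)$. We also have $2\chi/c\ge5/8$, because
$$\chi-\tfrac5{16}c\ge0.6875-\varepsilon(1.9\nu-1.275m+2.5)\ge0.6875-1.9\nu\varepsilon>0 .$$
The bracket in (11) is therefore at least $2D-2.375\nu-6.625$, which is positive by (7). Hence
$$G_m\ge g_m(0)=\alpha_m\Big(\frac{3.5}{1+1.25(m+4)/D}\Big)^{m-1}.$$

Since $D\ge\max(9,m+5)$, the right side is at least 1.03, 1.07, 1.02, 1.03, 1.18, 1.39 for m = 2, …, 7. For m ≥ 8 we have D ≥ 13, and (7) gives $m+4\le0.95D$. Then $g_m(0)\ge66\cdot1.6^{m-1}/(m+4)^3$. This exceeds 1.02 at m = 8 and increases from there. □

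In large dimensions we can dispense with the assumption on $\sigma_1$.

### 4.2 Proposition

If d ≥ 30 and $u_1\ge1/8$, then one of the numbers $H_1,\dots,H_d$ is defined and greater than 1.

**Proof.** If h ≥ ν + 1, then 1.2(d) and (8) give
$$H_d=\frac{A_d}2\prod_{i=1}^d\rho_d(\sigma_i^2)>\frac12\Big(\frac{14}9\Big)^2>1 .$$

Suppose then that h < ν + 1. For D ≥ 34 we have
$$\varepsilon<0.0184,\quad(\nu+1)\varepsilon<0.273,\quad(\nu-1)\varepsilon<0.24,\quad 2D-3(\nu+3)>8\log(D/5). \tag{12}$$
Each inequality holds at D = 34 and persists by monotonicity. In particular m < d and $m\varepsilon+u<0.273$. Since $u_1>0$, we have N ≥ 3 and thus trace $\mathbf C\ge1/3$. It follows that m ≥ 1.

If m = 1, then $\sigma_1^2>0.06$ and $1/8\le u<0.273$. By (9),
$$H_1\ge\tfrac{0.06}{0.16}\cdot0.7317\,e^{8.5}\cdot0.385^3>1 .$$

Let m ≥ 2 and put $\Gamma=\rho_m(1/8)/\rho_m(\varepsilon)$. Since $\rho_m(x)/x$ decreases, we have $1\le\Gamma\le D/5$. Hence $\Gamma^{8\varepsilon}\le(D/5)^{5/D}<1.33$. The concavity of $\log\rho_m$ gives
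$$\rho_m(\sigma_i^2)\ge\rho_m(\varepsilon)\,\Gamma^{\min(1,8\sigma_i^2)-8\varepsilon}\ge\frac{\rho_m(\varepsilon)}{1.33}\,\Gamma^{\min(1,8\sigma_i^2)}\qquad(i\le m).$$

We turn to the remaining eigenvalues. From $u<(\nu+1-m)\varepsilon$ and $1.9(\nu+3)\varepsilon<1$ we get $1-1.9u\ge(m+2)/(\nu+3)$. So (9), (10) and (12) yield
$$(1-3u)^{m+2}\prod_{i>m}(1+\tau\sigma_i^2)\ge e^{u(2D-3(\nu+3))}\ge\Gamma^{8u}.$$

The exponents of Γ add up to $\sum_{i=1}^d\min(1,8\sigma_i^2)$, and this sum is at least 2. If $\sigma_1^2\ge1/8$, this follows from $u_1\ge1/8$. Otherwise it follows from trace $\mathbf C\ge1/3$. Moreover, (12) gives $\rho_m(\varepsilon)>1.33\cdot1.55$, and $\rho_m(1/8)=(\tau+8)/(2m+16)$. Since τ ≥ 136, we conclude that
$$H_m\ge\frac{2(m+4)\alpha_m}{\tau}\,1.55^{m-2}\Big(\frac{\rho_m(1/8)}{1.33}\Big)^2\ge\frac{43\,\alpha_m(m+4)\,1.55^{m-2}}{(m+8)^2}.$$
For m = 2, …, 8 the right side is at least 1.39, 1.31, 1.29, 1.20, 1.26, 1.39, 1.06. It increases from m = 8 on. □

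### 4.3 Proof of Theorem 2.4

For d ≥ 30, combine Lemma 3.1, Proposition 4.2 and Corollary 3.4.

Now fix any d ≥ 2. Lemma 3.2 with m = d bounds $N^2$ by a constant times $(1+2D\sigma_1^2)^d$. Hence every packing has $\sigma_1^2\ge1000$ once N is large enough. If $u_1\le1/20$, apply Lemma 3.1. Otherwise Proposition 4.1 provides an index m with
$$H_m\ge G_m\,\frac{\sigma_1^2}{\sigma_1^2+1}\ge1,$$
and Corollary 3.4 applies. □

## 5 The MCDC as a packing

This section proves Theorem 2.3.

### 5.1 Preparation

Given centres $a_1,\dots,a_N$ and a matrix $\mathbf S>0$, put
$$q_j(x)=(x-a_j)^t\mathbf S^{-1}(x-a_j),\qquad b_j=(1-q_j)_+,\qquad b=\max_jb_j .$$
By 1.2(b), $I:=\sum_j\int b_j=\frac2{d+2}Nv_d\sqrt{\det\mathbf S}$. We write
$$\int bf=f(0)\,I\,(1-\delta-\delta'), \tag{13}$$
where
$$\delta=\frac1I\int\Big(\sum_jb_j\Big)\Big(1-\frac f{f(0)}\Big),\qquad \delta'=\frac1I\int\Big(\sum_jb_j-b\Big)\frac f{f(0)} .$$
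Both terms are nonnegative. The first measures the distance from the mode, and the second the overlap of the ellipsoids.

Suppose that r → 0, $a_j/r\to a_j^*$ and $\mathbf S/r^2\to\mathbf S^*>0$. Write $a_j^*=2(\mathbf S^*)^{1/2}z_j$, and let $\bar z$ and $\mathbf C$ be the mean and covariance matrix of the $z_j$. Then (⋆) and 1.2(b) give
$$\frac{2\delta}{r^2}\to\frac1N\sum_j|a_j^*|^2+\frac{\operatorname{trace}\mathbf S^*}{D}=\frac{\operatorname{trace}\mathbf S^*(\mathbf I_d+\tau\mathbf C)}{D}+4\bar z^t\mathbf S^*\bar z. \tag{14}$$
The limiting open ellipsoids are disjoint exactly when the $z_j$ form a packing.

Let $P_n$ be the empirical distribution. Unions of N open ellipsoids form a Vapnik–Chervonenkis class, and on such a class $\sup|P_n-P|=O_P(n^{-1/2})$; see [12], Section 2.6. By (2), there are numbers $\eta=o(\theta r^2)$ that bound this supremum with probability tending to 1. On that event we also have $|\int b\,dP_n-\int bf|\le\eta$ for every b as above, since
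$$b=\int_0^1\mathbf 1\{\min_jq_j<t\}\,dt .$$
Furthermore, $\mathbf V>0$ almost surely once k > dN. It now suffices to argue along an arbitrary sequence of samples with these properties.

### 5.2 An upper bound

Take $(a_1^*,\dots,a_N^*,\mathbf S^*)\in\mathcal L$, so that $\det\mathbf S^*=1$. Put $a_j=ta_j^*$ and $\mathbf S=t^2\mathbf S^*$. Let U be the union of the disjoint ellipsoids $\{q_j<1\}$. Then
$$P(U)=Nv_df(0)t^d(1-\gamma),\qquad\gamma=O(t^2).$$
By continuity we may choose $t\sim r$ with $P(U)=\theta+\eta$. Thus $d\log t=d\log r+\gamma+o(r^2)$.

The set U contains at least k observations. Retain k of them and cluster them according to their ellipsoids. Let $\bar q$ be the mean of the corresponding values $q_j$. Since δ′ = 0, equation (13) gives
$$\bar q\le\frac{P(U)-\int bf+2\eta}{\theta}=1-\frac2{d+2}\,\frac{1-\delta}{1-\gamma}+o(r^2)=\frac d{d+2}\Big(1+\frac{2(\delta-\gamma)}d+o(r^2)\Big).$$
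Replacing the $a_j$ by the cluster means can only lower $\bar q$. By 1.2(a), the determinant of this configuration is at most $t^{2d}(\bar q/d)^d$. The terms in γ cancel when we take logarithms. By (14), the MCDC therefore satisfies
$$\log\det((d+2)\mathbf V)\le2d\log r+\frac dD\,\Delta^{1/d}r^2+o(r^2). \tag{15}$$

### 5.3 A lower bound and the limit

Now let $a_j=c_j$ and $\mathbf S=(d+2)\mathbf V$ come from an MCDC. The mean of the values $q_j$ over the retained observations is $\operatorname{trace}\mathbf S^{-1}\mathbf V=d/(d+2)$. Hence $\int b\,dP_n\ge2\theta/(d+2)$, and (13) gives
$$\log\det\mathbf S\ge2d\log r+2\delta+2\delta'-o(r^2). \tag{16}$$
Comparison with (15) shows that $\delta+\delta'=O(r^2)$ and $\det(\mathbf S/r^2)\to1$.

We next show that $c_j/r$ and $\mathbf S/r^2$ are bounded. By (⋆), $1-f(x)/f(0)$ is at least a positive multiple of $\min(|x|^2,1)$. The density proportional to $b_j$ is symmetric about $c_j$. It therefore gives the set
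$$\{x:|x|\ge\max(|c_j|,\|\mathbf S\|^{1/2}/2)\}$$
a probability bounded below by a positive constant depending only on d. Since N is fixed and $\delta=O(r^2)$, we obtain $|c_j|=O(r)$ and $\|\mathbf S\|=O(r^2)$.

Consider a subsequence along which $c_j/r\to a_j^*$ and $\mathbf S/r^2\to\mathbf S^*$. Then $\det\mathbf S^*=1$. Since δ′ → 0, the limiting ellipsoids are disjoint, so the points $z_j$ of 5.1 form a packing Z. By 1.2(a), the limit in (14) is at least
$$\frac dD\,\Phi(Z)^{1/d}\ge\frac dD\,\Delta^{1/d}.$$
Inequalities (15) and (16) force equality throughout. This proves (a). Equality means that Z is a minimizer, that $\bar z=0$, and that $\mathbf S^*$ is proportional to $(\mathbf I_d+\tau\mathbf C)^{-1}$. So every limit point lies in $\mathcal L$, which proves (b). □

## 6 The criterion at a fixed trimming level

We do not prove collinearity when θ is fixed. For normal mixtures with a common covariance matrix, the model for the regular observations in [6], a loss of dimension occurs nonetheless.

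### 6.1 Definition

Let $P=\sum_{l=1}^g\pi_lN_d(\mu_l,\mathbf I_d)$. By affine equivariance, this covers any nonsingular common covariance matrix. Let $0<\theta\le1$, $N\ge g$ and $M=\lfloor N/g\rfloor$.

A *population configuration* consists of disjoint Borel sets $B_1,\dots,B_N$ of total probability θ. Their means are $c_j$, and
$$\mathbf V=\frac1\theta\sum_j\int_{B_j}(x-c_j)(x-c_j)^t\,dP$$
has eigenvalues $\lambda_1,\dots,\lambda_d$. For a standard normal vector Y, define $R\le\infty$ by $\Pr(|Y|\le R)=\theta$, and put $w=E[Y_1^2\mid|Y|\le R]$.

### 6.2 Theorem

Consider the setting of 6.1.

(a) Every population configuration has $\det\mathbf V\ge\theta^2w^d/N^2$, and some configuration has $\det\mathbf V<60\,w^d/M^2$.

(b) Every configuration with $\det\mathbf V\le60\,w^d/M^2$, in particular every optimal one, satisfies
$$F:=\sum_{i=1}^d\min\big(1,(1-\lambda_i)^2\big)\le\frac{142}{\theta^2}\Big(\frac NM\Big)^2\le\frac{568\,g^2}{\theta^2}.$$

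**Proof.** Part (a) adapts two classical tools of quantization theory, the Shannon lower bound and companding [9].

Write $X=\mu_L+Y$, and let J be the cluster of X. Let $\phi_{\mathbf V}$ be the density of $N_d(0,\mathbf V)$, and let $\phi=\phi_{\mathbf I_d}$. Given that X is retained, (J, L, X) has density $\pi_l\phi(x-\mu_l)\mathbf 1_{B_j}(x)/\theta$; we write $E'$ for this expectation. Let Q be the law with density $\pi_l\phi_{\mathbf V}(x-c_j)/N$, and put
$$U=\log\frac{\theta\,\phi_{\mathbf V}(X-c_J)}{N\phi(X-\mu_L)}.$$
Then $K:=-E'U$ is a Kullback–Leibler divergence. Among events of probability θ, the event $|Y|\le R$ minimizes the conditional mean of $|Y|^2$. So $E'|Y|^2\ge dw$. Using $1-w\le-\log w$, we get
$$0\le K=\log\frac{N\sqrt{\det\mathbf V}}{\theta}+\frac{d-E'|Y|^2}2\le\frac12\log\frac{N^2\det\mathbf V}{\theta^2w^d}. \tag{17}$$
This is the lower bound in (a).

For the upper bound, condition on $|Y|\le R$ and let $T=Y_1/\sqrt w$. With $F_a=\Pr(\chi_a^2\le R^2)$, we have $ET^2=1$ and $ET^4=3F_dF_{d+4}/F_{d+2}^2\le3$. The last inequality is trivial for R = ∞. Otherwise it holds because $F_d,F_{d+2},F_{d+4}$ are consecutive tails of the log-concave sequence $e^{-x}x^{d/2+l}/\Gamma(d/2+l+1)$, where $x=R^2/2$.

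Let M′ be the largest odd integer not exceeding M. Round T towards zero to one of the M′ points $\tan(\pi j/(M'+1))$, $|j|<M'/2$, and call the result $\hat T$. Then $|T-\hat T|\le\pi(1+T^2)/M$, so $E(T-\hat T)^2\le6\pi^2/M^2$.

Assign X to the centre $\mu_L+\sqrt w\,\hat Te_1$. This uses at most N centres. The mean squared Mahalanobis distance to the assigned centre, with respect to
$$\mathbf A=w\operatorname{diag}(6\pi^2/M^2,1,\dots,1),$$
is at most d. This rule uses the label L, so we apply a CC-step. Assign each x to its nearest centre in this metric, and retain the fraction θ with the smallest distances. We obtain a population configuration with $\operatorname{trace}\mathbf A^{-1}\mathbf V\le d$. By 1.2(a), $\det\mathbf V\le6\pi^2w^d/M^2<60\,w^d/M^2$.

To prove (b), we may assume F > 0. Under Q, given J and L, the variable U has the form
$$\text{const}+\sum_i\big((\lambda_i-1)\xi_i^2/2+a_i\xi_i\big)$$
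with independent standard normal $\xi_i$. By Bernoulli's inequality, the modulus of its characteristic function is at most
$$\prod_i\big(1+t^2(1-\lambda_i)^2\big)^{-1/4}\le(1+t^2)^{-F/4}.$$
The function $\psi(x)=x_+e^{-x}$ has a Fourier transform of modulus $(1+t^2)^{-1}$. Hence, for every real a,
$$E_Q\,\psi(U+a)\le\frac1{2\pi}\int(1+t^2)^{-1-F/4}dt=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}(\cos s)^{F/2}ds\le\frac1{\sqrt{\pi F}},$$
where we used $\cos s\le e^{-s^2/2}$. Taking a = K + 1 gives
$$1=E'(U+a)\le E_Q\big[(U+a)_+e^{-U}\big]\le\frac{e^{K+1}}{\sqrt{\pi F}} .$$
By (17), $F\le(60e^2/\pi)(N/M)^2/\theta^2$. Finally, $60e^2/\pi<142$ and $N/M\le2g$. □

### 6.3 Remark

By Theorem 6.2(b), an optimal configuration halves the variance of the components in at most $2272\,g^2/\theta^2$ orthogonal principal directions, however large N and d are. The constant is crude, so the statement has content only in high dimensions. The trace criterion behaves differently: there all eigenvalues of $\mathbf V$ tend to zero as N grows.
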